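# Fairness Across the Clusters Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering under a bounded cost, every point has a color, and the goal is the fairest clustering of cost at most $U$. Known polynomial-time algorithms charge a color only for the cluster that represents it worst. For the objectives that add the proportional violations of all clusters, the known results were an inapproximability theorem and an algorithm exponential in the number $k$ of clusters. We give polynomial-time bi-criteria algorithms for these objectives, for any number of clusters and colors. Up to the usual rounding error of one point per color and cluster, we match the optimal fairness for $k$-center at cost $O(U)$. For $k$-median we come within a factor $1+\epsilon$ at cost $O(U)$, where the constant depends only on $\epsilon$ and the proportion bounds. For $k$-means we approximate the total violation within $4+\epsilon$ at cost $O_\epsilon(\sqrt{\log k})\,U$. We also prove that the lossless guarantee for $k$-center cannot hold for $k$-median or $k$-means unless $P=NP$. Finally, for the worst-cluster objectives, we replace an exponential search by one linear program and give a provable leximin algorithm.

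## 1 Introduction

A clustering is group fair if every color (demographic group) makes up a prescribed share of every cluster [2, 3, 4]. Enforcing this can raise the clustering cost without limit. Esmaeili, Brubach, Srinivasan and Dickerson [1] therefore proposed to fix a bound $U$ on the cost and minimize unfairness subject to it.

Their algorithms measure the unfairness to a color by its largest proportional violation over the clusters. As they observe, this measure has a weakness. Once a single cluster cannot be repaired within the budget, nothing is gained by repairing the others. Adding the violations across the clusters removes the weakness. However, in a section titled *Fairness Across the Clusters is not Possible*, they prove a strong negative result. With the centers given and the bound $U$ obeyed exactly, the summed objectives have no additive $O(n^\delta)$ approximation for any $\delta<1$, unless $P=NP$.

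The positive results of [1] use two relaxations. The cost may exceed $U$ by a constant factor, and rounding may add $O(1/L)$ to each violation, where $L$ bounds the cluster sizes from below. We ask whether the same relaxations make fairness across the clusters possible. The obstacle is that a violation is a ratio whose denominator, the cluster size, is itself a decision. The method of [1] handles this by guessing one violation per color. For the sums it would need a guess for every color and every cluster.

**Our Contributions.** We give polynomial-time algorithms for the summed objectives for $k$-center, $k$-median and $k$-means (Theorem 6.1). Each algorithm first settles the cluster sizes, after which the problem is convex.

- For $k$-center, we find sizes that work simultaneously for all colorings and all proportion bounds.
- For $k$-median, we reduce the choice of sizes to a facility location problem in which the colors separate.
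- For $k$-means, we reduce it to submodular cover.

The same idea settles two issues that [1] left open for the worst-cluster objectives, at the same cost factor as theirs (Theorem 6.3). The utilitarian objective needs one linear program (LP) in place of a number exponential in the number of colors. The leximin objective, for which [1] gave a heuristic, gets a guarantee. Theorem 5.1 shows that $k$-median and $k$-means are strictly harder than $k$-center in this setting. All proofs are in Appendix A.

## 2 Related Work

Most work on group-fair clustering fixes the fairness constraints and minimizes cost. This line began with [2] and was extended to general bounds in [3, 4]; see [8, 9] for later results. These algorithms do not decide where to place violations that the budget makes unavoidable.

The closest work after [1] is by Hakim, Stoica, Papadimitriou and Yannakakis [5]. They optimize the summed objectives with no rounding error at cost $(2+\rho)U$, where $\rho$ is the color-blind approximation ratio. Their running time is $O(kn^{|\mathcal H|(k-1)})$ for a color set $\mathcal H$. They also give a polynomial algorithm for the unnormalized imbalance between two colors. Zhang, Esmaeili and Morgenstern [6] weight each violation by the size of its cluster, which cancels the denominator. For the objectives of [1], we know of no earlier polynomial-time guarantee better than the factor $k$ obtained by bounding a sum by a maximum.

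We use several known tools:

- rerouting to color-blind centers and flow rounding [3, 4];
- bi-criteria merging for lower-bounded facility location [10, 11];
- the primal-dual method [12], which was applied to ordered facilities in [13];
- round-or-cut, as used for capacitated facility location in [14];
- two exchange properties of flows [15, 16];
- greedy submodular cover [17].

Transporting points onto an already clustered reference set was used for exactly balanced clustering in [7].

## 3 Preliminaries

We are given $n$ points $\mathcal C$ and a finite set $\mathcal F$ of candidate centers in a metric $d$. Distinct points may coincide. Point $j$ has color $\chi(j)\in\mathcal H$, and every color occurs. The proportion bounds satisfy $0\le\beta_h\le\alpha_h\le1$ and $\sum_h\beta_h\le1\le\sum_h\alpha_h$.

A *clustering* assigns the points to at most $k$ centers of $\mathcal F$. A *fractional clustering* may have any number of clusters, located anywhere in $\mathcal C\cup\mathcal F$. It sends a fraction $x_{ij}$ of point $j$ to cluster $i$, with $\sum_i x_{ij}=1$. As in [1], the cost is
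$$\Big(\sum_{i,j}x_{ij}\,d(i,j)^p\Big)^{1/p},$$
with $p=1$ for $k$-median and $p=2$ for $k$-means. For $k$-center ($p=\infty$) it is the largest distance used. We fix a color-blind algorithm with constant approximation ratio $\rho$.

Cluster $i$ has a vector $v_i\in\mathbb R_{\ge0}^{\mathcal H}$ of color counts and *load* $|v_i|=\sum_h v_{i,h}$. Define
$$g_h(v)=(v_h-\alpha_h|v|)^++(\beta_h|v|-v_h)^+,\qquad g=\sum_h g_h .$$
The *proportional violation* of color $h$ in a nonempty cluster $i$ is $\Delta_h^i=g_h(v_i)/|v_i|$. We call $v$ *fair* if $g(v)=0$. Each $g_h$ is homogeneous and subadditive, and $g(v)\le2|v|$.

**Fact 3.1 (flow rounding [4]).** In polynomial time, a fractional assignment can be made integral without increasing its cost, so that every count $v_{i,h}$ and every load $|v_i|$ is rounded to its floor or ceiling.

Hence rounding increases $\Delta_h^i$ by at most $2/|v_i|$, and by at most $1/|v_i|$ if the load is an integer.

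## 4 Fairness Across the Clusters Under a Bounded Cost

**The Objective.** Let $\Delta_h=\max_i\Delta_h^i$ and $\Sigma_h=\sum_i\Delta_h^i$. Merging clusters increases neither. The *Group-Utilitarian*, *Group-Egalitarian* and *Group-Leximin* objectives of [1] minimize, respectively, the sum, the maximum, and (lexicographically) the decreasingly sorted vector of the $\Delta_h$. Our main subject is
$$\text{Group-Utilitarian-Sum}=\|\Sigma\|_1,\qquad \text{Group-Egalitarian-Sum}=\|\Sigma\|_\infty .$$
We write $\|\cdot\|$ for whichever norm is being minimized.

**The Benchmark.** The input includes $U>0$ and an integer $L\ge1$. Consider the clusterings of cost at most $U$ whose nonempty clusters have at least $L$ points, and assume that one exists. The *benchmark* is a best such clustering. Its violation vector is $\Sigma^*$, and $\mathrm{OPT}=\|\Sigma^*\|$. A benchmark cluster $C$ has center $c_C$ and color proportions $q_C$. The unit of rounding error is
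$$E=\|\mathbf 1\|\cdot k/L,$$
which is $1/L$ per color and cluster.

In [1], $L(U)$ denotes the smallest cluster size over all clusterings of cost at most $U$. For $L\le L(U)$, our $\mathrm{OPT}$ is the unrestricted optimum. One need not know $L$ in advance, since all $n$ values can be tried.

**The Resolution.** For $k$-median we use a number $D\ge1$ that depends only on the proportion bounds. We require that whenever a probability vector $q$ has $q_h\in\{0,\beta_h,\alpha_h\}$ for all but one color, every nonzero $g_h(q)$ is at least $1/D$. Any common denominator of the bounds will do. For whole percentages, $D=100$ works for any number of colors.

## 5 Hardness of Lossless Fairness

We will see that for $k$-center a constant factor in cost buys the optimal fairness. This fails for the other two costs, even when the clusters are so large that rounding is irrelevant.

**Theorem 5.1.** Consider Group-Egalitarian-Sum with $p\in\{1,2\}$. There is a constant $c>0$ such that, unless $P=NP$, no polynomial-time algorithm guarantees either of the following:

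- **(a)** cost at most $(c\log k)^{1/p}U$ and objective at most $\mathrm{OPT}+O(E)$;
- **(b)** cost at most $(c/\epsilon)^{1/p}U$ and objective at most $(1+\epsilon)\mathrm{OPT}+O(E)$, for a sufficiently small fixed $\epsilon>0$.

## 6 Algorithms for Fairness Across the Clusters

Our main result follows from the lemmas of this section.

**Theorem 6.1.** Let $\epsilon\in(0,1]$. Clusterings with the following guarantees can be computed in time polynomial in the input size and $1/\epsilon$.

- **(a) $k$-center.** For either summed objective, the cost is at most $27U$ and the objective is at most $\mathrm{OPT}+E$.
- **(b) $k$-median.** For either summed objective, the cost is $O(D\epsilon^{-5})\,U$ and the objective is at most $(1+\epsilon)\mathrm{OPT}+O(E)$.
- **(c) $k$-means and $k$-median, with no dependence on $D$.** For Group-Utilitarian-Sum, the cost is $O(\epsilon^{-4}\log^{1/p}(2k))\,U$ and the objective is at most $(4+\epsilon)\mathrm{OPT}+O(E)$. For two colors with bounds $[\beta,\alpha]$ and $[1-\alpha,1-\beta]$, where $0<\beta\le\alpha<1$, the factor improves to $1+\epsilon$ for either summed objective.

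### 6.1 Fixing the Cluster Sizes

Given a clustering $P$, consider the fractional assignments to its centers that keep every load equal to $|P_i|$. On this polytope each $\Delta_h^i$ is convex and piecewise linear, so minimizing the objectives above under a cost bound is linear programming. The next lemma bounds what is lost by freezing the loads.

**Lemma 6.2.** Let $P$ be a clustering of cost at most $W$, and let $O$ be a clustering of cost at most $U$. There is a fractional assignment to the centers of $P$, with loads $|P_i|$ and cost at most $2U+W$, such that for all $i$ and $h$,
$$\Delta_h^i\le\sum_{C\in O}\frac{|P_i\cap C|}{|P_i|}\,\Delta_h^C .$$

The weights on the right sum to one. So for the worst-cluster objectives, the color-blind sizes already suffice.

**Theorem 6.3.** Let $p\in\{1,2,\infty\}$, and consider Group-Utilitarian, Group-Egalitarian or Group-Leximin. In polynomial time we can find:

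- a vector $\hat\Delta$ that is at least as good, for this objective, as the violation vector of every clustering of cost at most $U$; and
- a clustering of cost at most $(2+\rho)U$ with $\Delta_h\le\hat\Delta_h+1/L_0$ for all $h$.

Here $L_0\ge L(\rho U)$ is the size of the smallest color-blind cluster. Before rounding, the first two objectives need one LP and the third needs $|\mathcal H|$.

For comparison, the utilitarian algorithm of [1] solves $O(\epsilon^{1-|\mathcal H|})$ LPs and has error $\epsilon+2/L((2+\rho)U)$ per color.

### 6.2 Algorithm for $k$-Center

For the summed objectives, the weights in Lemma 6.2 must also sum to at most one over $i$, for each cluster $C$ of the unknown benchmark. We arrange this for all possible clusters at once.

A *ball* is the set of points within distance $U$ of a candidate center, provided that it has at least $L$ points. Two points are one *hop* apart if they lie in a common ball. The hop distance between two sets is the minimum over their points, so it is zero if they meet.

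**Algorithm 1.**

1. Start with no cores. Process the balls $B$ in nonincreasing order of size, and let $s=|B|$.
   - **(i)** If no core is within 5 hops of $B$, let $B^*$ be a largest ball within 2 hops of $B$, and create a core with the center of $B^*$. Its initial point set, the *seed*, is all of $B^*$ if $B^*$ is within 1 hop of $B$. Otherwise it is any $s$ points of $B^*$.
   - **(ii)** If $B$ meets no core, and every core within 5 hops of $B$ has fewer than $2s$ points, add $B$ to a nearest core.
2. Make each core a cluster. Put every remaining point in the cluster of a largest core within 6 hops of it.

**Lemma 6.4.** Algorithm 1 returns a clustering $P$ of cost at most $25U$ whose clusters have at least $L$ points. Every ball $B$ satisfies
$$\sum_i\frac{|P_i\cap B|}{|P_i|}\le1 .$$

The algorithm looks at neither the colors nor the proportion bounds.

### 6.3 Paying for the Cluster Sizes

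From now on $p\in\{1,2\}$ and $\eta\in(0,1/8]$. The budget can now be spent in different places, so we must choose where to build large clusters.

A *site* $b$ consists of a location in $\mathcal C\cup\mathcal F$ and a nominal size $s_b\in\{1,\dots,n\}$. Its *price* $f_b$ is the sum of $d(j,b)^p$ over the $s_b$ points nearest to it. A site of size one located at a point has price zero, and we call it *free*.

A *plan* is a set $\mathcal A$ of sites together with a fractional assignment to them. Its price is $\sum_{b\in\mathcal A}f_b$, and its *nominal violations* are
$$R_h=\sum_{b\in\mathcal A}g_h(v_b)/s_b .$$
The loads in a plan need not resemble the nominal sizes. For fixed $\mathcal A$, finding the best plan is an LP. The benchmark gives a plan with sites $\mathcal A^*=\{(c_C,|C|)\}$, price at most $U^p$, and $R=\Sigma^*$. The next two lemmas give the converse direction.

**Lemma 6.5.** A plan of cost at most $W$ and price at most $W^p$ can be turned, in polynomial time, into a fractional clustering of cost $O(W/\eta^3)$ with $\Sigma_h\le(1+4\eta)R_h$ for every $h$.

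**Lemma 6.6.** A fractional clustering of cost $W$ can be turned, in polynomial time, into a clustering of cost $O(W+U)$, while each $\Sigma_h$ increases by at most $4k/L$.

### 6.4 Algorithm for $k$-Median

Each color $h$ has two linear forms,
$$e_{h,1}(v)=v_h-\alpha_h|v|,\qquad e_{h,2}(v)=\beta_h|v|-v_h .$$
For a form $e$, let $e(j)$ be its value on the single point $j$.

Fix sites $\mathcal A$ and weights $\mu\in\mathbb R^{\mathcal H}_{\ge0}$. Each form $e$ of color $h$ defines a transportation problem. A point with $e(j)>0$ supplies $e(j)$ units, and a point with $e(j')<0$ absorbs up to $-e(j')$ units. Every supplied unit is either sent to an absorbing point at cost $d(j,j')$ or discarded at cost
$$\tau_h(j)=\min_{b\in\mathcal A}\big(\mu_h/s_b+d(j,b)\big).$$
Let $V(\mu)$ be the sum of the optimal values of these $2|\mathcal H|$ problems.

The problems are solved independently, although moving a real point affects all forms at once. Ignoring this coupling costs only distance.

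**Lemma 6.7.** Let $\mathcal A$ contain the free sites, and let $K=D+2$. For every $\lambda\in\mathbb R^{\mathcal H}_{\ge0}$, some plan on $\mathcal A$ satisfies
$$\text{cost}+\lambda\cdot R\le K\,V(\lambda/K).$$

We choose the sites by rounding a fractional vector $y$.

**Lemma 6.8.** Given $y_b\ge0$ for all sites and $\delta>0$, we can find in polynomial time a set $\mathcal A$ of price at most $\frac1\delta\sum_b f_by_b$ with the following property. For every point $j$ and all $r,s$, if the sites with $d(j,b)\le r$ and $s_b\ge s$ have total $y$-value at least $\delta$, then some $a\in\mathcal A$ has $d(j,a)\le3r$ and $s_a\ge s$.

If the rounded set admits no good plan, the transportation problems yield a linear inequality that $\mathcal A^*$ satisfies and $y$ violates. The ellipsoid method then gives the following.

**Lemma 6.9.** Let $p=1$. Given $T\ge\mathrm{OPT}$, we can find in polynomial time a plan with cost $O(DU/\eta)$, price $O(U/\eta^2)$ and $\|R\|\le(1+4\eta)T$.

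### 6.5 Algorithm for $k$-Means and Arbitrary Bounds

Lemma 6.7 relies on Lipschitz potentials, which are not available for squared distances. Instead, we let every point offer one unit of room for a fair mixture of colors, and we match the points into this room. Unfairness then appears as unmatched points and as unfilled room.

Each of these two losses has diminishing returns in the set of sites, and solutions for the two can be combined. Both statements are classical properties of flows [15, 16].

**Lemma 6.10.** Take a capacitated network with nonnegative arc costs. For a flow $F$, let $c(F)$ be its cost. Let $u(F)$ and $z(F)$ be the vectors of unused capacity on the source arcs and on the sink arcs.

- **(a)** The functions $w\mapsto\min_F\big(c(F)+w\cdot u(F)\big)$ and $w\mapsto\min_F\big(c(F)+w\cdot z(F)\big)$ are nondecreasing and supermodular.
- **(b)** For any flows $F^+$ and $F^-$, we can find a flow $F$ with $u(F)\le u(F^+)$, $z(F)\le z(F^-)$ and $c(F)\le c(F^+)+c(F^-)$.

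Buying sites greedily now gives a good plan.

**Lemma 6.11.** Given a positive $T\ge\mathrm{OPT}$, we can find in polynomial time a plan of cost at most $W$ and price at most $W^p$, where $W=O(\eta^{-1}\log^{1/p}(2k))\,U$. For Group-Utilitarian-Sum it has $\|R\|_1\le(4+8\eta)T$. In the two-color case of Theorem 6.1(c) it has $\|R\|\le(1+5\eta)T$.

## 7 What Remains Open

We do not know whether a constant cost factor is possible for $k$-means, or whether Theorem 6.1(b) needs its dependence on $D$. For $k$-means outside the two-color case, we obtain Group-Egalitarian-Sum only through part (c), at a further factor of $|\mathcal H|$. The instances of Theorem 5.1 have many colors and large $D$, so they do not show that parts (b) and (c) are tight.

## Appendix A: Omitted Proofs

When mass travels along several legs, Minkowski's inequality bounds the resulting cost by the sum of the costs of the legs. We use this throughout.

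### A.1 Hardness

**Proof of Theorem 5.1.** Take a set cover instance with $N$ elements and $m$ sets, in which every element lies in exactly $r$ sets. It is NP-hard to distinguish instances with a cover of size $t$ from instances with no cover of size at most $\Gamma t$ in two settings:

- $\Gamma=\Omega(\log N)$, with $m$ polynomial in $N$ [21]. The frequencies can be made equal by adding singleton sets.
- $\Gamma=r-2$, for any fixed $r\ge4$ [20].

Each element is a color with $\alpha_h=\beta_h=1/N$. There is also a filler color with bounds $[0,1]$. For each set $A$, create a pair of locations at distance 1. Each of the two holds $M$ points of every element color outside $A$ and $M|A|$ filler points, so $MN$ points in all.

The candidate centers are the $2m$ locations. Set $k=2m$, $L=MN$ and $U^p=tMN$. Locations in different pairs are at a common distance greater than $\Gamma^{1/p}U$.

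Suppose a cover of size $t$ exists. Merge the two locations of each of its sets, and leave every other location as its own cluster. The cost is at most $U$. An element color has violation $1/N$ in at most $2r-1$ clusters and none elsewhere, so $\mathrm{OPT}\le(2r-1)/N$.

Conversely, a clustering of cost at most $\Gamma^{1/p}U$ keeps every point within its pair. It uses a single nonempty cluster in at most $\Gamma t$ pairs. If these pairs do not form a cover, an uncovered element has $\Sigma_h\ge2r/N$.

Since $E=2m/(MN)$, a polynomially large $M$ makes the $O(E)$ term smaller than $1/(3N)$. For $0\le\epsilon\le1/(3r)$ we have $(1+\epsilon)(2r-1)+1/3<2r$, so the algorithm would distinguish the two cases. Take $\epsilon=0$ for (a) and $r=\lfloor1/(3\epsilon)\rfloor$ for (b). ∎

### A.2 Fixed Sizes and $k$-Center

**Proof of Lemma 6.2.** For each $C\in O$, let every $j\in C$ send mass $1/|C|$ to every $j'\in C$, and from there to the center of $j'$ in $P$. The route goes from $j$ to the center of $C$, then to $j'$, then to the center of $j'$ in $P$. These legs cost at most $U$, $U$ and $W$.

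Each $j'\in C$ forwards one unit with the color proportions $q_C$ of $C$. Thus $v_i=\sum_C|P_i\cap C|\,q_C$ and $|v_i|=|P_i|$. The inequality follows from the subadditivity of $g_h$. ∎

**Proof of Theorem 6.3.** Let $P$ be the color-blind clustering, whose cost is at most $\rho U$. Consider the fractional assignments to its centers with loads $|P_i|$ and cost at most $(2+\rho)U$. Add variables $\hat\Delta_h\ge0$ with the linear constraints
$$\beta_h-\hat\Delta_h\le v_{i,h}/|P_i|\le\alpha_h+\hat\Delta_h\qquad\text{for all } i,h.$$
By Lemma 6.2, the violation vector of every clustering of cost at most $U$ is a feasible value of $\hat\Delta$.

One LP minimizes the sum or the maximum of $\hat\Delta$. For leximin we follow [19]. For $t=1,\dots,|\mathcal H|$, minimize the sum of the $t$ largest entries, which equals $\min_\theta\big(t\theta+\sum_h(\hat\Delta_h-\theta)^+\big)$, while preserving the earlier optima. Finally apply Fact 3.1. The loads are integers and at least $L_0$. ∎

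**Proof of Lemma 6.4.** Every benchmark cluster lies in a ball, so the balls cover $\mathcal C$. Call a seed *whole* if it is created by the first alternative of step (i), and *partial* otherwise.

*Shape of the cores.* During the round of a ball of size $s$, all cores have at least $s$ points. A core that was extended in step (ii) has at least $2s$ points. Hence each core is extended at most once, and by a ball no larger than its seed.

A partial seed has $s$ points, lies 2 or 3 hops from $B$, and is the only core within 5 hops of $B$. It is therefore extended by $B$ in the same round. The resulting core has two equal halves that are at least 2 hops apart.

*Distinct cores stay at least 2 hops apart.* All points of a new seed are within 3 hops of $B$, and within 2 hops if the seed is whole. Older cores are at least 6 hops from $B$. So a new seed is at least 3 hops from the older cores, and at least 4 hops if it is whole.

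In step (ii), the claim could fail only if $B$ were one hop from two cores. Both would be unextended, and hence whole seeds. They would be at most 3 hops apart, which we have just excluded.

*The inequality.* Give point $j$ the weight $1/|P(j)|$, where $P(j)$ is its cluster. We must show that a ball $B$ of size $s$ has weight at most 1.

After the round of $B$, some core of size at least $s$ is within 5 hops of $B$. So every point of $B$ outside the final cores has weight at most $1/s$. The ball meets at most one final core $Q$. If it meets none, or if $|Q|\ge s$, we are done.

Suppose that $|Q|<s$. Then $Q$ was created after the round of $B$, so $B$ met no core at the end of that round. In particular, step (ii) did not apply, and a core of size at least $2s$ was within 5 hops. Therefore $B\setminus Q$ has weight at most $1/2$.

It remains to show that $|B\cap Q|\le|Q|/2$. If the seed of $Q$ is partial, then $B$ meets only one half of $Q$. If the seed is a whole ball $B^*$, then $B$ does not meet it. Otherwise $B$ would be within 2 hops of the ball that triggered the creation of $Q$, and it would be larger than $B^*$. So $B\cap Q$ lies in the added ball, which is at most half of $Q$.

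*Number, size and radius.* The number of clusters equals the total weight. This is at most $k$, because $k$ balls cover $\mathcal C$. Every core has at least $L$ points. Every point is within 12 hops of the seed of its cluster, a hop has length at most $2U$, and the seed is within $U$ of its center. So the cost is at most $25U$. ∎

**Proof of Theorem 6.1(a).** Apply Lemma 6.2 to $P$ and the benchmark. Summing over $i$ and using Lemma 6.4 gives $\Sigma_h\le\Sigma_h^*$ for every $h$, at cost at most $27U$. Thus the LP that minimizes $\|\Sigma\|$ with these loads and this cost bound has value at most $\mathrm{OPT}$. Rounding adds at most $k/L$ to each $\Sigma_h$. ∎

### A.3 From Plans to Clusterings

**Proof of Lemma 6.5.** Give site $b$ the *level* $t_b=\lfloor\log_{1+\eta}s_b\rfloor$, and let $\sigma_b=(1+\eta)^{t_b}$.

*Step 1: thin out each level.* Let $N_b$ be the $\lceil(1-\eta)s_b\rceil$ points nearest to $b$, and let $r_b$ be their largest distance to $b$. At least $\eta s_b$ of the $s_b$ nearest points are at distance at least $r_b$, so $s_br_b^p\le f_b/\eta$. Fewer than $s_b$ points are closer than $r_b$. Hence
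$$|v_b|\,r_b^p\le f_b/\eta+\sum_jx_{bj}\,d(j,b)^p .$$

Scan each level in nondecreasing order of $r_b$. If $N_b$ meets $N_a$ for a kept site $a$ of that level, merge $b$ into $a$, which is within distance $2r_b$. Otherwise keep $b$. From now on, only kept sites are considered. The cost is now at most $W_1=5W/\eta$, and
$$\sum_b g_h(v_b)/\sigma_b\le(1+\eta)R_h. \tag{1}$$

*Step 2: redistribute.* Cut the cluster of each site $b$ into *parcels*, one for each point $j$. The parcel is the fraction $x_{bj}/|v_b|$ of the whole cluster, so it has mass $x_{bj}$ and the color proportions of $b$. Its *host* is $j$ and its *label* is $t_b$. Every point hosts total mass 1, and moving the parcels to their hosts adds at most $W_1$ to the cost.

Send each parcel to the highest-level site $a$ whose set $N_a$ contains its host, provided that such a site exists and $t_a$ is at least the label. Otherwise send it back to $b$. If $\xi$ denotes the distance from the host to this destination, then
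$$\sum_{\text{parcels}}\text{mass}\cdot\xi^p\le W_1^p+W^p .$$

Call a site $a$ *full* if it now holds mass at least $(1-2\eta)\sigma_a$. Every parcel hosted in $N_a$ is at $a$ or at a strictly higher level. So if $a$ is not full, it has *lost* parcels of mass at least $\eta\sigma_a$ to higher levels. Let its *parent* be a nearest site of higher level, at distance $\ell_a$. We claim that
$$Z^p:=\sum_{a\text{ not full}}\sigma_a\ell_a^p=O(W_1^p/\eta). \tag{2}$$

Indeed, $\eta Z^p$ is at most the sum of $\text{mass}\cdot\ell_a^p$ over all pairs of a non-full site $a$ and a parcel that it lost. Let $j$ be the host of the parcel. The pairs with $d(j,a)\ge\ell_a/4$ contribute at most $4^p\sum_af_a\le4^pW^p$.

In every other pair, $\xi\ge\ell_a-d(j,a)\ge3\ell_a/4$. Take two such sites $a,a'$ for the same parcel. Their levels differ by Step 1, say $t_a<t_{a'}$. Then $\ell_a\le d(a,a')<(\ell_a+\ell_{a'})/4$, so $\ell_{a'}>3\ell_a$. For a fixed parcel, the values $\ell_a^p$ therefore sum to at most $\frac32(4\xi/3)^p$. This proves (2).

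*Step 3: forward small groups.* Visit the sites in increasing order of level. A full site makes one cluster of everything it holds. At a non-full site, treat each label $t$ separately. If the parcels with that label have mass at least $(1+\eta)^t$, they form a cluster there. Otherwise they move to the parent.

For each $m\ge0$, the mass with label $t_a-m$ that moves from $a$ to its parent is less than $(1+\eta)^{-m}\sigma_a$. A parcel makes at most one move for each value of $m$, because levels strictly increase. Grouping the moves by $m$, this step costs at most
$$\sum_{m\ge0}(1+\eta)^{-m/p}Z=O(Z/\eta)=O(W/\eta^3).$$

A parcel with label $t$ ends in a cluster of load at least $(1-2\eta)(1+\eta)^t$. By subadditivity and (1),
$$\Sigma_h\le\frac{1+\eta}{1-2\eta}\,R_h\le(1+4\eta)R_h .\qquad∎$$

**Proof of Lemma 6.6.** For each cluster $a$, let $r_a$ be the least radius such that the clusters located within $r_a$ of $a$ have total load at least $L/2$. For a benchmark cluster $C$, define $\bar r_C$ by
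$$\bar r_C^{\,p}=\frac2{|C|}\sum_{j\in C}\sum_ax_{aj}\,d(a,c_C)^p .$$
By Markov's inequality, at least half of $C$ is assigned within $\bar r_C$ of $c_C$. Hence $r_a\le d(a,c_C)+\bar r_C$ for all $a$ and $C$. Apply this to each mass $x_{aj}$, with $C$ the benchmark cluster of $j$. We get
$$\Big(\sum_a|v_a|\,r_a^p\Big)^{1/p}\le(1+2^{1/p})(W+U).$$

Scan the clusters in nondecreasing order of $r_a$, and select $a$ unless a selected cluster lies within $2r_a$. Merge every cluster into a nearest selected one, which moves cluster $a$ by at most $2r_a$. Selected clusters $a,b$ satisfy $d(a,b)>2\max(r_a,r_b)$. So a selected $a$ receives everything within $r_a$ of it, and its load is at least $L/2$.

Next move each cluster to the nearest color-blind center, and merge the clusters that arrive together. By the triangle inequality, this at most doubles the cost and adds $\rho U$. At most $k$ clusters remain, all of load at least $L/2$, and no $\Sigma_h$ has increased. Apply Fact 3.1. ∎

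### A.4 $k$-Median

The function $\tau_h$ is nonnegative and 1-Lipschitz on $\mathcal C\cup\mathcal F$. By transportation duality, the problem of a form $e$ of color $h$ has value
$$\max\Big\{\sum_je(j)\varphi(j)\;:\;\varphi\text{ is 1-Lipschitz and }0\le\varphi\le\tau_h\Big\}. \tag{3}$$
To see this, replace any LP dual solution $\varphi$ by the function $x\mapsto\min\big(\tau_h(x),\min_{j'}(\varphi(j')+d(x,j'))\big)$, where $j'$ ranges over the absorbing points.

**Proof of Lemma 6.7.** Let $\psi=\sum_h\lambda_hg_h$, and let $\Lambda$ be the minimum of $\text{cost}+\lambda\cdot R$ over plans on $\mathcal A$. Dualizing the constraints $\sum_bx_{bj}=1$ gives numbers $\omega_j$ with $\sum_j\omega_j=\Lambda$ and
$$\sum_jx_{bj}\big(\omega_j-d(j,b)\big)\le\psi(v_b)/s_b$$
for every $b\in\mathcal A$ and every nonnegative vector $(x_{bj})_j$.

Define the 1-Lipschitz functions $\pi_h(x)=\max_{j:\chi(j)=h}(\omega_j-d(j,x))$. Then $\pi_{\chi(j)}(j)\ge\omega_j$. Given a probability vector $q$, put mass $q_h$ on the point attaining $\pi_h(b)$. The inequality above and the Lipschitz property give, at every location $x$,
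$$\pi(x)\cdot q\le\psi(q)/s_b+d(x,b)\qquad(b\in\mathcal A). \tag{4}$$

Let $\kappa_h(x)=\min_{b\in\mathcal A}(\lambda_h/s_b+D\,d(x,b))$. Fix $x$ and drop it from the notation. Consider
$$G=\max_q\Big(\pi\cdot q-\sum_h\kappa_h\,g_h(q)\Big),$$
where $q$ ranges over probability vectors. The term of color $h$ is a concave function of $q_h$. It starts at $-\beta_h\kappa_h$ and has three segments, with lengths $\beta_h,\ \alpha_h-\beta_h,\ 1$ and slopes $\pi_h+\kappa_h,\ \pi_h,\ \pi_h-\kappa_h$. Filling one unit in decreasing order of slope gives a maximizer $q$ with $q_h\in\{0,\beta_h,\alpha_h\}$ for all but one color.

*We claim that $G\le0$ whenever $x$ is a point.* If $q$ is fair, apply (4) to the free site at $x$. Otherwise, let $b_h$ attain $\kappa_h$, and let $b$ be a site of largest size among the $b_h$ with $g_h(q)>0$. Every nonzero $g_h(q)$ is at least $1/D$. Therefore
$$\sum_h\kappa_hg_h(q)\ge\psi(q)/s_b+d(x,b),$$
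and (4) proves the claim.

Let $\theta$ be the largest number such that the segments of slope at least $\theta$ have total length at least 1. Define
$$\varphi_{h,1}=(\pi_h-\theta)^+,\qquad\varphi_{h,2}=\min\big((\theta-\pi_h)^+,\kappa_h\big).$$
The third segments have length 1, so $\theta\ge\pi_h-\kappa_h$. Hence both functions lie in $[0,\kappa_h]$.

All slopes are $(D+1)$-Lipschitz in $x$, and so is their weighted quantile $\theta$. Thus every $\varphi_{h,i}$ is $K$-Lipschitz, and $\varphi_{h,i}/K$ is feasible in (3) for $\mu=\lambda/K$.

We have $\varphi_{h,1}-\varphi_{h,2}=\max(\pi_h-\theta,-\kappa_h)$. So the value of the greedy filling is
$$G=\theta-\sum_h\beta_h\kappa_h+\sum_{\text{segments}}\text{length}\cdot(\text{slope}-\theta)^+=\theta+\sum_h(\alpha_h\varphi_{h,1}-\beta_h\varphi_{h,2}).$$
At a point $j$, the claim $G\le0$ now gives
$$\omega_j\le\pi_{\chi(j)}\le\theta+\varphi_{\chi(j),1}-\varphi_{\chi(j),2}\le\sum_{h,i}e_{h,i}(j)\,\varphi_{h,i}(j).$$
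Summing over $j$ yields $\Lambda\le K\,V(\lambda/K)$. ∎

**Proof of Lemma 6.8.** Call $(j,r,s)$ a *request* if its set of sites $\{b:d(j,b)\le r,\ s_b\ge s\}$ has $y$-value at least $\delta$. It suffices to consider integers $s$ and radii $r$ that are distances from $j$, so there are polynomially many requests.

Process the requests in nondecreasing order of $r$. Each request raises a payment, credited to every site in its set, until one of those sites has received its full price. The payment may be zero. No site is overpaid, so the payments sum to at most $\frac1\delta\sum_bf_by_b$.

Scan the fully paid sites in nonincreasing order of size. Select a site unless it shares a positively paying request with a site already selected. Each payment goes to at most one selected site, which gives the price bound.

After its turn, a request $(j,r,s)$ contains a fully paid site $b$. No later request pays $b$, so every request that pays $b$ has radius at most $r$. Either $b$ is selected, or it shares such a request with a selected site $a$ with $s_a\ge s_b$. In the latter case $d(a,b)\le2r$, so $d(j,a)\le3r$. ∎

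**Proof of Lemma 6.9.** Let $M=6/\eta$ and $\delta=\eta/(M+1)$. Take any $y\ge0$ with $\sum_bf_by_b\le2U$. Obtain $\mathcal A$ from Lemma 6.8 and add the free sites. The price is $O(U/\eta^2)$.

Test by an LP whether some plan on $\mathcal A$ has cost at most $8KMU$ and $\|R\|\le(1+4\eta)T$. If so, we are done. Otherwise we separate $y$ from the indicator vector of $\mathcal A^*$.

*The certificate.* Let $\|\cdot\|_*$ be the dual norm. LP duality gives $\lambda\ge0$ such that every plan on $\mathcal A$ has
$$\text{cost}+\lambda\cdot R>8KMU+(1+4\eta)T\|\lambda\|_* .$$
Put $\mu=\lambda/K$ and $V=V(\mu)$. Lemma 6.7 gives $V>8MU+(1+4\eta)\,\mu\cdot\Sigma^*$. Hence $V>0$ and
$$(1-2\eta)V\ge6MU+(1+\eta)\,\mu\cdot\Sigma^*. \tag{5}$$

*The cut.* Solve the transportation problems. Let $t_{e,j}$ be the cost paid for the units supplied by $j$ in the problem of $e$, so that $\sum_{e,j}t_{e,j}=V$. For a form $e$ of color $h$, say that site $b$ *undercuts* $(e,j)$ if
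$$(1+\eta)\mu_h/s_b+M\,d(j,b)<\tau_h(j).$$
Let $A_b$ be the sum of $t_{e,j}$ over the pairs that $b$ undercuts. We show that
$$\sum_bA_by_b\le\delta V\qquad\text{and}\qquad\sum_{b\in\mathcal A^*}A_b\ge2\delta V. \tag{6}$$

*The first inequality.* It is enough to show that the sites undercutting any one pair $(e,j)$ have $y$-value less than $\delta$. Suppose not. Let $s$ be their smallest size and $r$ their largest distance from $j$. Lemma 6.8 then gives the contradiction
$$\tau_h(j)\le\frac{\mu_h}s+3r<\Big(\frac1{1+\eta}+\frac3M\Big)\tau_h(j)\le\tau_h(j).$$

*The second inequality.* Let $\varphi_e$ be optimal in (3), and define
$$\varphi_e'(x)=\min\Big(\varphi_e(x),\ \min_{b\in\mathcal A^*}\big((1+\eta)\mu_h/s_b+M\,d(x,b)\big)\Big).$$
This function is nonnegative and $M$-Lipschitz. For $j$ in a benchmark cluster $C$, write
$$e(j)=e(q_C)\pm\big(\mathbf 1[\chi(j)=h]-q_{C,h}\big).$$
We bound the contribution of the two terms to $\sum_e\sum_{j\in C}e(j)\varphi'_e(j)$.

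For the first term, use $\varphi_e'(j)\le(1+\eta)\mu_h/|C|+M\,d(j,c_C)$ and $\sum_ee(q_C)^+=g(q_C)\le2$. It contributes at most
$$(1+\eta)\sum_h\mu_h\Delta_h^C+2M\sum_{j\in C}d(j,c_C).$$

The second term sums to zero over $j\in C$, so we may subtract $\varphi_e'(c_C)$ from $\varphi_e'(j)$. For each $j$, its absolute values sum to at most 4 over the forms. It therefore contributes at most $4M\sum_{j\in C}d(j,c_C)$.

Summing over $C$ and using (5),
$$\sum_{e,j}e(j)\varphi_e'(j)\le(1+\eta)\,\mu\cdot\Sigma^*+6MU\le(1-2\eta)V .$$
So the functions $\zeta_e=\varphi_e-\varphi_e'$ satisfy $\sum_{e,j}e(j)\zeta_e(j)\ge2\eta V$.

Each $\zeta_e$ is $(M+1)$-Lipschitz and lies in $[0,\tau_h]$. It is positive at $j$ only if some site of $\mathcal A^*$ undercuts $(e,j)$. Since $\zeta_e\ge0$, the sum $\sum_je(j)\zeta_e(j)$ is at most the total of the following charges in the optimal transportation:

- $\zeta_e(j)-\zeta_e(j')$ for each unit sent from $j$ to $j'$;
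- $\zeta_e(j)$ for each unit discarded at $j$.

Each charge is at most $M+1$ times the cost of that unit, and it is positive only if $\zeta_e(j)>0$. Hence $2\eta V\le(M+1)\sum_{b\in\mathcal A^*}A_b$, which proves (6).

*Termination.* Run the ellipsoid method on $\{y:0\le y_b\le2,\ \sum_bf_by_b\le2U\}$, adding the cut $\sum_bA_by_b\ge2\delta V$ after each failed test. A cut depends only on $\mathcal A$ and the input, so it has polynomial encoding length. Its coefficients are nonnegative. Thus no cut removes any part of the box of side $\min(1,U/\sum_bf_b)$ whose lowest corner is the indicator of $\mathcal A^*$. Some test therefore succeeds within polynomially many iterations. ∎

### A.5 $k$-Means and Arbitrary Bounds

**Proof of Lemma 6.10.** Identify the source with the sink, so that flows become circulations. The difference of two flows decomposes into sign-consistent simple cycles. Adding any subset of these cycles to the first flow gives a feasible flow that lies between the two on every arc.

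A cycle through the identified node leaves it once, by lowering one $u_j$ or raising one $z_j$. It returns once, by raising one $u_j$ or lowering one $z_j$.

(a) Monotonicity is clear. Let $F$ be optimal for $w\wedge w'$ and $F'$ for $w\vee w'$, and decompose $F'-F$. Form $F_1$ by adding to $F$ the cycles that lower some $u_j$ with $w_j>w_j'$. Form $F_2$ by adding the other cycles to $F$.

Then $F_1+F_2=F+F'$. Moreover, $u_j(F_1)\le u_j(F')$ when $w_j>w_j'$, and $u_j(F_2)\le u_j(F')$ otherwise. Hence
$$w\cdot u(F_1)+w'\cdot u(F_2)\le(w\wedge w')\cdot u(F)+(w\vee w')\cdot u(F').$$
The total flow cost is unchanged, so this proves supermodularity. The argument for $z$ is symmetric.

(b) Decompose $F^--F^+$, and add to $F^+$ the cycles that lower some $z_j$. These cycles raise no $u_j$, and the omitted cycles lower no $z_j$. The cost bound holds because $F\le F^++F^-$ on every arc. ∎

**Proof of Lemma 6.11.** We first treat Group-Utilitarian-Sum. Let $\gamma=\eta T/((2+\rho)U)^p$.

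*Admissible vectors.* Call $v\ge0$ *admissible* if $v_h\le\alpha_h$ for all $h$ and $\sum_h\max(v_h,\beta_h)\le1$.

An admissible $v$ lies below some fair probability vector $q$. The over-representation terms of $g(v)$ sum to at most $\sum_hq_h(1-|v|)$, and the under-representation terms sum to at most $\sum_h(q_h-v_h)$. Therefore
$$g(v)\le2(1-|v|). \tag{7}$$

Conversely, any probability vector $q$ can be made admissible by removing mass at most $g(q)$. Let $a=\sum_h(q_h-\alpha_h)^+$ and $a'=\sum_h(\beta_h-q_h)^+$. After we remove the mass $a$ above the upper bounds, $\sum_h\max(\cdot,\beta_h)$ equals $1-a+a'$. It then suffices to remove a further $(a'-a)^+$ from above the lower bounds, which is possible because $\sum_h\beta_h\le1$.

*The network.* Each point has a left copy, fed by a source arc of capacity 1, and a right copy, drained by a sink arc of capacity 1. The left copy of $j$ has an arc of cost $\gamma\,d(j,j')^p$ to a node $(j',\chi(j))$, for every $j'$.

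Node $(j',h)$ has an arc of capacity $\beta_h$ to the right copy of $j'$, and an arc of capacity $\alpha_h-\beta_h$ to a spare node of $j'$. The spare node has an arc of capacity $1-\sum_h\beta_h$ to the right copy. Thus the color vectors that $j'$ can receive are exactly the admissible ones.

*The potential.* An *upgrade* is a pair $(b,X)$ of a site and a set of points. Its price is
$$f_b+\sum_{j\in X}d(j,b)^p+U^p/k .$$
For a set $\mathcal X$ of upgrades, define
$$w_j^+=\min_{(b,X)\in\mathcal X}\big(1/s_b+\gamma\,d(j,b)^p\big),\qquad w_j^-=\min_{(b,X)\in\mathcal X:\ j\in X}1/s_b,$$
$$\Phi(\mathcal X)=\min_F\big(c(F)+w^+\cdot u(F)\big)+\min_F\big(c(F)+w^-\cdot z(F)\big).$$

A cluster $C$ with center $i$ defines the upgrade $((i,|C|),C)$. Let $\mathcal X_0$ be the upgrades of the color-blind clustering, whose total price is $O(U^p)$. Let $\mathcal X^*$ be those of the benchmark, whose total price is at most $3U^p$. We consider only sets that contain $\mathcal X_0$.

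The weights of a union of two sets are the minimum of their weights, and the weights of their intersection are at least the maximum. By Lemma 6.10(a), $\Phi$ is therefore a nonincreasing supermodular set function.

*Two bounds on the potential.* For each benchmark cluster $C$, choose an admissible $q'\le q_C$ with $1-|q'|\le g(q_C)$. Let each $j\in C$ of color $h$ send $q_h'/(q_{C,h}|C|)$ to every $j'\in C$. This flow has cost at most $\gamma(2U)^p\le\eta T$. On $C$ it satisfies $z_j=1-|q'|\le g(q_C)$ and $\sum_{j\in C}u_j=\sum_{j\in C}z_j$.

If $\mathcal X\supseteq\mathcal X^*$, then $w^-\cdot z\le T$ and $w^+\cdot u\le T+\gamma U^p$. Hence
$$\Phi(\mathcal X)\le(2+3\eta)T\qquad\text{for all }\mathcal X\supseteq\mathcal X^*. \tag{8}$$

For $\mathcal X_0$ we have $z_j\le T$ and $\sum_jw_j^-\le k$, so $w^-\cdot z\le kT$. For $j\in C$, bound the minimum defining $w_j^+$ by the average over the color-blind sites of the points $j'\in C$. The routing of Lemma 6.2 then gives $w^+\cdot u\le kT+\gamma((2+\rho)U)^p$. Hence
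$$\Phi(\mathcal X_0)\le(2k+3\eta)T. \tag{9}$$

*The greedy algorithm.* Start from $\mathcal X_0$, and let $G=\Phi(\mathcal X)-(2+3\eta)T$. Add upgrades while $G>\eta T$. By (8) and supermodularity, some upgrade of $\mathcal X^*$ lowers $\Phi$ by at least $G/(3U^p)$ per unit of price.

We can find an upgrade that is nearly as good. For a fixed site $b$, the decrease of $\Phi$ is nonnegative, monotone and submodular in $X$. Such a function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time [18]. Run this algorithm for every site and every price limit of the form $2^iU^p/k\le6U^p$ with $i\ge0$. The best result lowers $\Phi$ by at least $G/(10U^p)$ per unit of price.

Each step thus multiplies $G$ by at most $\exp(-\text{price}/(10U^p))$. By (9), the added upgrades have total price at most $(10\ln(2k/\eta)+6)U^p$. Every price is at least $U^p/k$, so the number of steps is polynomial. At the end, $\Phi\le(2+4\eta)T$.

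*The plan.* Combine the two minimizing flows by Lemma 6.10(b). The resulting flow has $c(F)+w^+\cdot u+w^-\cdot z\le\Phi$. Send the vector received by $j$ to a site attaining $w_j^-$. Send the unmatched part of $j$ to a site attaining $w_j^+$. By (7), the bound $g(v)\le2|v|$ and subadditivity,
$$\|R\|_1\le2\Phi\le(4+8\eta)T .$$

The flow and the unmatched parts have total $p$-th power cost at most $\Phi/\gamma=O(U^p/\eta)$. The onward legs from the right copies have $p$-th power cost at most the total price of the upgrades. This gives the stated value of $W$.

*Two colors.* Let red have bounds $[\beta,\alpha]$. Then $g_{\rm red}=g_{\rm blue}$, so after rescaling $T$ we may take the objective to be $\Sigma_{\rm red}$.

Use the complete bipartite network with the red points on the left, the blue points on the right, unit source arcs, and costs $\gamma d^p$. The sink arcs have capacity $\alpha/(1-\alpha)$ in the first term of $\Phi$ and $\beta/(1-\beta)$ in the second. In the second term, let $z_j$ be the unused *fraction* of that capacity. The sets $X$ play no role, and the weights are
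$$w_j^+=\min_b\big((1-\alpha)/s_b+\gamma\,d(j,b)^p\big),\qquad w_j^-=\min_b\big(\beta/s_b+\gamma\,d(j,b)^p\big).$$

For each of the two terms, spread a maximum flow evenly inside each benchmark cluster $C$. The vector $u$ of the first flow and the vector $z$ of the second then satisfy
$$(1-\alpha)\sum_{j\in C}u_j+\beta\sum_{j\in C}z_j=|C|\,\Delta^C_{\rm red}.$$
Apply the estimates used above for $w^+$ to both weights. They replace the right sides of (8) and (9) by $(1+4\eta)T$ and $(k+4\eta)T$. The same greedy algorithm reaches $\Phi\le(1+5\eta)T$.

Combine the two flows by Lemma 6.10(b), in the network with the larger capacities. A blue point $j$ then receives red mass $m_j$ with
$$(1-z_j)\frac\beta{1-\beta}\le m_j\le\frac\alpha{1-\alpha}.$$
This mass, together with the fraction $\min(1,m_j(1-\beta)/\beta)\ge1-z_j$ of $j$, is fair. Leave it at the free site of $j$.

Send the remaining red and blue mass to the sites attaining $w^+$ and $w^-$. Per unit, red mass has $g_{\rm red}=1-\alpha$ and blue mass has $g_{\rm red}=\beta$. Hence $R_{\rm red}\le\Phi\le(1+5\eta)T$, and the cost and price are bounded as before. ∎

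**Proof of Theorem 6.1(b) and (c).** Let $\eta=\epsilon/40$. Since $\mathrm{OPT}\le2k$, one of polynomially many values $T=(1+\eta)^i/n$, with $i\ge0$, satisfies
$$\mathrm{OPT}\le T\le(1+\eta)\mathrm{OPT}+1/n .$$
Note that $1/n\le E$.

For each value of $T$, run the algorithm of Lemma 6.9 for part (b), or that of Lemma 6.11 for part (c). Abandon any run that exceeds its time or price bound. Apply Lemmas 6.5 and 6.6 to each plan found, and return the fairest resulting clustering.

The cost is $O(D\eta^{-5})U$ in (b) and $O(\eta^{-4}\log^{1/p}(2k))U$ in (c). The additive term is $O(E)$. In (b) and in the two-color case, the factor on $\mathrm{OPT}$ is at most
$$(1+\eta)(1+4\eta)(1+5\eta)\le1+\epsilon .$$
In the general case of (c), it is at most
$$(1+\eta)(1+4\eta)(4+8\eta)\le4+\epsilon .\qquad∎$$
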